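\documentclass[aps,pre,groupedaddress]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bmm}{\mathbf{m}}

\begin{document}

\title{A short proof of dimensionality reduction and decorrelation in deep random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang's mean-field theory predicts that a wide random network lowers the dimensionality of its
input layer by layer, and that correlations between its neurons are governed by an operating
point. Here we give a short rigorous proof of the recursion behind both predictions. The proof
averages over the weights before the inputs, which makes the pre-activations exactly Gaussian.
One identity and one Taylor expansion then give the recursion and its self-averaging, at every
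depth and for all weight and bias variances. Huang's formulas are the small-variance limit of
the result. For his $\tanh$ model, every hidden layer has a lower dimensionality than the input,
and the decrease is strict at each layer when the connection strength is at most one. Some such
restriction is necessary.
\end{abstract}

\maketitle

\textit{Introduction.}---A sensory hierarchy is thought to make its representations more compact
and less redundant at each stage~\cite{Barlow,DiCarlo}. Huang~\cite{Huang} explained both effects
in a deep network with random weights. His main theoretical result is a large-width recursion for
the activity covariance, with two consequences: (i) the covariance strength has an operating
point; (ii) each layer adds a positive term to the inverse dimensionality.

That derivation, like its refinement by Zhou and Huang~\cite{Zhou}, is heuristic. It fixes the
weights and treats two pre-activations as jointly Gaussian over the inputs. At width $N$, this
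needs an error smaller than the $N^{-1/2}$ covariance being computed, which the ordinary central
limit theorem does not provide. The derivation then linearizes the transfer function, factorizes
an average of quantities that share the same weights, and assumes self-averaging. Related results
use heavier tools. For networks without biases, resolvent and universality methods give
sample-covariance spectra and regression errors~\cite{Fan,Schroder1,Bosch}, and a linear recursion
for the whole population covariance is proposed in Refs.~\cite{Cui,Schroder1,Schroder2}. Recurrent
networks have been treated by a two-site cavity method~\cite{Clark1,Clark3}.

Here we remove all four heuristic steps. We fix four independent inputs and average over the
weights first, so that only a $4\times4$ overlap matrix has to be followed through the network.
The tools are known. The duality between neuron covariances and sample overlaps is used to study
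dimensionality in Refs.~\cite{Clark2,Chun}. Conditional Gaussianity and concentration of overlaps
are standard~\cite{Poole,Roberts,Hanin}. We also use Price's differentiation formula~\cite{Price}
and Hoeffding's projection and variance count~\cite{Hoeffding}. The observation that shortens the
proof is that centering each input cancels every unwanted term of the Taylor expansion, in the
variance as well as in the mean.

\textit{A deterministic deep network.}---We use the model of Ref.~\cite{Huang}. Each layer has $N$
neurons, with $\bh^0=\bv$ and $h_i^{l+1}=\phi([\mathbf{w}^{l+1}\bh^l]_i+b_i^{l+1})$. All weights and
biases are independent, with laws $\mathcal N(0,g/N)$ and $\mathcal N(0,\sigma_b)$, where $g>0$ and
$\sigma_b\ge0$. Brackets $\langle\cdot\rangle$ average over inputs in a fixed network. Let $\bmm^l$
and $\bC^l$ be the mean and covariance of $\bh^l$ under this average, and put
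\begin{equation}
Q^l=\frac1N\sum_i(m_i^l)^2,\qquad K_p^l=\frac1N\sum_i(C_{ii}^l)^p,\qquad
\Sigma^l=\frac{2}{N(N-1)}\sum_{i<j}(C_{ij}^l)^2 .
\end{equation}
The normalized dimensionality is
\begin{equation}\label{dim}
\tilde D^l=\frac{(\tr\bC^l)^2}{N\tr[(\bC^l)^2]}=\frac{(K_1^l)^2}{(N-1)\Sigma^l+K_2^l}.
\end{equation}

The input is $\bv\sim\mathcal N(0,\bC^0)$, where $\bC^0$ is any deterministic covariance matrix with
$C_{ii}^0=1$ and $N\Sigma^0\to s_0<\infty$. Huang takes $C_{ij}^0=r_{ij}/\sqrt N$ with $r_{ij}$
uniform on $[-\rho,\rho]$. Conditioning on the $r_{ij}$ gives the case $s_0=\rho^2/3$. By the
semicircle law, the spectrum of that matrix fills $[1-2\sqrt{s_0},\,1+2\sqrt{s_0}]$. His ensemble
therefore exists at large $N$ only if $s_0\le1/4$.

The limit is described by scalar Gaussian integrals. Start from $q_0=0$ and $k_0=\nu_0=1$. At layer
$l$, set $\mu_l=gq_l+\sigma_b$ and $\Delta_l=gk_l$, and take independent $x\sim\mathcal N(0,\mu_l)$
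and $\xi\sim\mathcal N(0,\Delta_l)$. A neuron with mean pre-activation $x$ has mean, variance and
slope
\begin{equation}
M(x)=\E_\xi\,\phi(x+\xi),\qquad V(x)=\operatorname{Var}_\xi\phi(x+\xi),\qquad
U(x)=\E_\xi\,\phi'(x+\xi).
\end{equation}
Averaging over $x$, define
\begin{subequations}\label{coef}
\begin{gather}
q_{l+1}=\E M^2,\qquad k_{l+1}=\E V,\qquad \nu_{l+1}=\E V^2,\\
\kappa_l=\E U^2,\qquad \alpha_l=\frac{\Delta_l\kappa_l}{\E V},\qquad
\Upsilon_l=\frac{\E V^2}{(\E V)^2}\ge1 .
\end{gather}
\end{subequations}

\medskip\noindent\textbf{Theorem 1.}
\textit{Let $\phi$ be bounded and nonconstant, with four bounded continuous derivatives. For every
fixed $l$, as $N\to\infty$,
\[
(Q^l,\;K_1^l,\;K_2^l,\;N\Sigma^l,\;1/\tilde D^l)\longrightarrow(q_l,\;k_l,\;\nu_l,\;s_l,\;R_l)
\]
in probability over the network, where $R_0=1+s_0$ and}
\begin{subequations}\label{main}
\begin{align}
s_{l+1}&=g^2\kappa_l^2\,(s_l+\nu_l),\label{srec}\\
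R_{l+1}&=\alpha_l^2R_l+\Upsilon_l .\label{Rrec}
\end{align}
\end{subequations}

The complete proof is appendix~\ref{proof}. Its idea is as follows. Two neurons have independent
weights, so the $p$-th moment of their covariance is the squared norm of a one-neuron average over
$p$ inputs, centered in each input. To first order, that average is a sum of terms that each
involve at most two inputs. For $p=2$, centering leaves one term, which gives Eq.~(\ref{srec}).
For $p=4$ it leaves none, which gives self-averaging.

\textit{Dimensionality reduction and decorrelation.}---Reference~\cite{Huang} has Eq.~(\ref{main})
with $\alpha_l$, $\kappa_l$ and $\Upsilon_l$ replaced by
\begin{equation}\label{huang}
1,\qquad \E\phi'(x)^2,\qquad \frac{\E\phi'(x)^4}{[\E\phi'(x)^2]^2}.
\end{equation}
Zhou and Huang~\cite{Zhou} identify this as a small-variance approximation. They also introduce the
averaged slope $U$, and note that a multiplicative factor can let strongly correlated activity
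gain dimensionality. At $\sigma_b=0$, Eq.~(\ref{Rrec}) agrees with the linear recursion of
Refs.~\cite{Cui,Schroder1}.

With the values (\ref{huang}), dimensionality reduction is immediate from $\Upsilon_l\ge1$. Without
approximation, it occurs at layer $l+1$ exactly when $(1-\alpha_l^2)R_l<\Upsilon_l$. The next
theorem recovers Huang's formulas and draws his conclusions from the exact recursion.

\medskip\noindent\textbf{Theorem 2.} \textit{Let $\phi=\tanh$.}
\begin{enumerate}
\item[(a)] \textit{We have $\max(\frac12,\,1-\frac25\Delta_l)\le\alpha_l<1$. The coefficients
$\alpha_l,\kappa_l,\Upsilon_l$ differ from the values (\ref{huang}) by $O(\Delta_l)$, uniformly for
bounded $g$ and $\sigma_b$. Moreover, $\Delta_l\le g^{l+1}$.}
\item[(b)] \textit{Let $s_0\le1/4$. For all $g$ and $\sigma_b$, we have $R_l>R_0$ for every $l\ge1$.
If $g\le1$, then $R_{l+1}>R_l$ for every $l\ge0$.}
\item[(c)] \textit{The operating point $s_*=g^2\kappa_0^2/(1-g^2\kappa_0^2)$ is finite and positive,
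and $s_1-s_0$ has the sign of $s_*-s_0$. If $g<1$, then $s_l\to0$. If $g$ is sufficiently large for
the given $\sigma_b$, then $0<\inf_{l\ge1}s_l\le\sup_ls_l<\infty$.}
\item[(d)] \textit{For every $s_0$, there are $g$, $\sigma_b$ and $l$ with $R_{l+1}<R_l$.}
\end{enumerate}

Parts (a)--(c) are proved in appendix~\ref{tanh}, and part (d) in appendix~\ref{strong}. Both of our
departures from Ref.~\cite{Huang} are forced. By (a), the factor $\alpha_l^2$ cannot be dropped from
an exact formula. By (d), a decrease at every layer cannot hold for all parameters. Part (b)
covers the values $g=0.8$, $\sigma_b=0.1$ used in that paper.

\textit{Summary.}---The layer-wise law for dimensionality and covariance strength follows from the
concentration of overlaps among four inputs. The proof needs no central limit theorem, no
small-variance assumption and no random matrix theory. We have not located the boundary of the
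monotone region for $g>1$. The findings of Ref.~\cite{Huang} on trained deep belief networks are
numerical, and lie outside our argument, which needs independent weights.

\appendix

\section{Derivation of the recursion in the large-$N$ limit}\label{proof}

Write $\E_Af$ for the mean of $f(z)$ when $z\sim\mathcal N(0,A)$ in $\mathbb R^4$. Let $f$ have
bounded continuous derivatives up to order four, and let $A,B$ be positive semidefinite. Along
$A_t=(1-t)B+tA$, Price's formula~\cite{Price} reads
\begin{equation}\label{price}
\frac{d}{dt}\E_{A_t}f=\frac12\sum_{a,b}(A-B)_{ab}\,\E_{A_t}\partial_a\partial_bf .
\end{equation}
To check it, differentiate $\E f(\sqrt{1-t}\,z_B+\sqrt t\,z_A)$ for independent Gaussian vectors of
covariances $B$ and $A$, and integrate by parts. Singular matrices are allowed. Applying
Eq.~(\ref{price}) once, and then twice, gives
\begin{subequations}
\begin{align}
\E_Af&=\E_Bf+O(\varepsilon),\label{T0}\\
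\E_Af&=\E_Bf+\frac12\sum_{a,b}(A-B)_{ab}\,\E_B\partial_a\partial_bf+O(\varepsilon^2),\label{T1}
\end{align}
\end{subequations}
where $\varepsilon=\max_{a,b}|A_{ab}-B_{ab}|$ and the constants depend only on $f$.

\textit{Overlaps.}---Feed four independent inputs $\bv_1,\dots,\bv_4$ to the same network, and put
\begin{equation}
A^l_{ab}=\sigma_b+\frac gN\,\bh^l(\bv_a)\cdot\bh^l(\bv_b),\qquad
B^l_{ab}=\mu_l+\Delta_l\delta_{ab},\qquad \varepsilon_l=\max_{a,b}|A^l_{ab}-B^l_{ab}| .
\end{equation}
Given the inputs and the first $l$ layers, the neurons of layer $l+1$ are independent. The four
pre-activations of each, bias included, have exactly the law $\mathcal N(0,A^l)$. The law
$\mathcal N(0,B^l)$ is that of $z_a=x+\xi_a$, where the $\xi_a$ are independent copies of $\xi$. We
claim that
\begin{equation}\label{conc}
\mathbb E\,\varepsilon_l^4=O(N^{-2}),
\end{equation}
where $\mathbb E$ averages over both the inputs and the network.

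Independent centered variables $X_i$ with bounded fourth moments satisfy
$\mathbb E(\sum_i\lambda_iX_i)^4=O((\sum_i\lambda_i^2)^2)$. In an eigenbasis of $\bC^0$, each entry of
$A^0-B^0$ is such a sum, with $\sum_i\lambda_i^2=g^2\tr[(\bC^0)^2]/N^2=O(1/N)$. This proves the
claim for $l=0$. Next, $A_{ab}^{l+1}$ is an average of $N$ bounded, conditionally independent
terms, so its deviation from its conditional mean has fourth moment $O(N^{-2})$. By
Eqs.~(\ref{T0}) and (\ref{coef}), that mean is
$\sigma_b+g\E_{A^l}\phi(z_a)\phi(z_b)=B_{ab}^{l+1}+O(\varepsilon_l)$. Equation~(\ref{conc}) follows
by induction.

We now prove Theorem 1 by induction on $l$, the case $l=0$ being the hypothesis on the input.
Condition on the first $l$ layers, and let an overline average over the parameters of layer $l+1$.
Drop the index $l$ from $A$, $B$ and $\varepsilon$. By Eq.~(\ref{conc}) and Markov's inequality,
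\begin{equation}\label{small}
N\langle\varepsilon^4\rangle\to0\quad\text{in probability.}
\end{equation}

\textit{Diagonal terms.}---The quantities $(m_i^{l+1})^2$, $C_{ii}^{l+1}$ and $(C_{ii}^{l+1})^2$ are
the input averages of
\[
\phi(z_1)\phi(z_2),\qquad \tfrac12[\phi(z_1)-\phi(z_2)]^2,\qquad
\tfrac14[\phi(z_1)-\phi(z_2)]^2[\phi(z_3)-\phi(z_4)]^2,
\]
evaluated at the pre-activations of neuron $i$. By Fubini's theorem and Eq.~(\ref{T0}), their
overlines are $q_{l+1}$, $k_{l+1}$ and $\nu_{l+1}$, up to $O(\langle\varepsilon\rangle)$. They are
bounded and conditionally independent over $i$, so their averages over $i$ have conditional
variance $O(1/N)$. This gives the limits of $Q^{l+1}$, $K_1^{l+1}$ and $K_2^{l+1}$.

\textit{Off-diagonal terms.}---Let $\langle\cdot\rangle_a$ average over $\bv_a$ alone, and let
$\Pi_p=\prod_{a\le p}(1-\langle\cdot\rangle_a)$. This is an orthogonal projection for the norm
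$\|X\|=\langle X^2\rangle^{1/2}$. It annihilates any function that does not depend on all of
$\bv_1,\dots,\bv_p$. Put $y_i=h_i^{l+1}-m_i^{l+1}$ and $F_p=\E_A\prod_{a\le p}\phi(z_a)$. Then
$\overline{\prod_{a\le p}y_i(\bv_a)}=\Pi_pF_p$, because $\Pi_p$ commutes with the overline. Neurons
$1$ and $2$ have independent parameters, so we have the exact identity
\begin{equation}\label{key}
\overline{(C_{12}^{l+1})^p}
=\Bigl\langle\,\overline{\prod_{a\le p}y_1(\bv_a)}\;\;\overline{\prod_{a\le p}y_2(\bv_a)}\,\Bigr\rangle
=\|\Pi_pF_p\|^2 .
\end{equation}
Expand $F_p$ by Eq.~(\ref{T1}), and note that $A_{ab}$ depends only on $\bv_a$ and $\bv_b$.

For $p=2$, the only explicit term that survives $\Pi_2$ is
$A_{12}\,\E_B\phi'(z_1)\phi'(z_2)=\kappa_lA_{12}$. Moreover,
\[
\Pi_2A_{12}=\frac gN\,[\bh^l(\bv_1)-\bmm^l]\cdot[\bh^l(\bv_2)-\bmm^l],\qquad
\|\Pi_2A_{12}\|^2=\frac{g^2}{N^2}\tr[(\bC^l)^2].
\]
Since $\overline{\Sigma^{l+1}}=\overline{(C_{12}^{l+1})^2}$, the triangle inequality gives
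\begin{equation}\label{mean}
\bigl(N\overline{\Sigma^{l+1}}\bigr)^{1/2}
=g\kappa_l\bigl[(N-1)\Sigma^l+K_2^l\bigr]^{1/2}+O\bigl(\sqrt{N\langle\varepsilon^4\rangle}\bigr).
\end{equation}

For $p=4$, no explicit term survives $\Pi_4$, so
$\overline{(C_{12}^{l+1})^4}=O(\langle\varepsilon^4\rangle)$. Now $\Sigma^{l+1}$ is an average over
$\binom N2$ pairs of neurons. Disjoint pairs are conditionally independent, and each pair meets
$2N-3$ pairs, itself included. The conditional variance therefore obeys
\begin{equation}\label{var}
\operatorname{Var}(N\Sigma^{l+1})\le N^2\,\frac{2N-3}{\binom N2}\;\overline{(C_{12}^{l+1})^4}
=O(N\langle\varepsilon^4\rangle).
\end{equation}

Equations~(\ref{small}), (\ref{mean}) and (\ref{var}) show that
$N\Sigma^{l+1}\to g^2\kappa_l^2(s_l+\nu_l)$ in probability, which is Eq.~(\ref{srec}). Every $k_l$
is positive because $\phi$ is nonconstant, so Eq.~(\ref{dim}) gives
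$1/\tilde D^l\to R_l=(s_l+\nu_l)/k_l^2$. Adding $\nu_{l+1}$ to Eq.~(\ref{srec}) and dividing by
$k_{l+1}^2$ yields Eq.~(\ref{Rrec}). This proves Theorem 1.\hfill$\square$

\section{Analysis of the recursion for the hyperbolic tangent}\label{tanh}

From here on, only scalar integrals appear. We omit the index $l$ when it is fixed, and write
$\zeta$ for a standard normal variable. We use two classical facts. First, a convolution of
log-concave functions is log-concave~\cite{Prekopa}. Second, by Chebyshev's integral inequality,
reweighting a measure by a nonincreasing function of a variable cannot raise the mean of a
nondecreasing function of that variable.

For $0\le t\le\Delta$, let $z_1,z_2$ be centered and jointly Gaussian, with variance
$\tau=\mu+\Delta$ and covariance $\tau-t$. Put $G=\phi'(z_1)\phi'(z_2)$ and $J(t)=\E G$. By
Eq.~(\ref{price}),
\begin{equation}\label{J}
\kappa=J(\Delta),\qquad \E V=\int_0^\Delta J(t)\,dt,\qquad -J'(t)=\E\,\phi''(z_1)\phi''(z_2).
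\end{equation}
In terms of $Y=z_1+z_2$ and $S=z_1-z_2$, the addition formulas give
\begin{equation}\label{G}
G=\frac{4}{(\cosh Y+\cosh S)^2},\qquad [\phi(z_1)-\phi(z_2)]^2=G\sinh^2S .
\end{equation}
Both expressions are nonincreasing in $|Y|$.

\textit{Part (a).}---Let $0<t<\Delta$. The variables $Y$ and $S$ are independent, with variances
$4\tau-2t$ and $2t$. Lowering the variance of $Y$ to $4\tau-2\Delta$ raises $\E G$. The density of
$S$ is at most $\sqrt{\Delta/t}$ times that of $\mathcal N(0,2\Delta)$. Hence
$J(t)\le\kappa\sqrt{\Delta/t}$, and integration gives $\alpha\ge1/2$.

Next let $u(y)=\E\phi'(y+\sqrt t\,\zeta)$. With $y\sim\mathcal N(0,\tau-t)$, we have $J=\E u(y)^2$
and $-J'=\E u'(y)^2>0$. Thus $J$ strictly decreases, and $\alpha<1$. Since $\phi'$ is even and
log-concave, so is $u$, and $(u'/u)^2$ is nondecreasing in $|y|$. Apply Chebyshev's inequality twice,
first to remove the Gaussian weight of $y$, and then, after Plancherel's identity, to remove the
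weight $e^{-t\omega^2}$:
\begin{equation}\label{45}
\frac{-J'}{J}\le\frac{\int u'^2}{\int u^2}
=\frac{\int\omega^2e^{-t\omega^2}|\widehat{\phi'}|^2d\omega}
      {\int e^{-t\omega^2}|\widehat{\phi'}|^2d\omega}
\le\frac{\int\phi''^2}{\int\phi'^2}=\frac{16/15}{4/3}=\frac45 .
\end{equation}
Because $J$ decreases, it follows that
\[
\E V-\Delta\kappa=\int_0^\Delta t\,(-J')\,dt\le\frac45\int_0^\Delta tJ\,dt\le\frac25\,\Delta\,\E V ,
\]
that is, $\alpha\ge1-\frac25\Delta$.

Taylor's formula and $\E\xi=\E\xi^3=0$ give $U(x)=\phi'(x)+O(\Delta)$ and
$V(x)/\Delta=\phi'(x)^2+O(\Delta)$, uniformly in $x$. Since $q_l+k_l\le1$, we have
$\tau\le g+\sigma_b$, so $\E\phi'(x)^2$ and $\E V/\Delta$ are bounded away from zero for bounded $g$
and $\sigma_b$. This gives the comparison with Eq.~(\ref{huang}). Finally, $J\le1$ implies
$k_{l+1}\le gk_l$, so $\Delta_l\le g^{l+1}$.

\textit{Part (b).}---By (a), $R_{l+1}\ge1+R_l/4$. Since $R_0\le5/4<4/3$, the inequality $R_l\ge R_0$
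implies $R_{l+1}>R_0$. The first claim follows by induction.

Now let $g\le1$. Fix $x$ and take $z_a=x+\xi_a$ in Eq.~(\ref{G}). Then $U(x)^2=\E G$ and
$2V(x)=\E[G\sinh^2S]$, where $Y\sim\mathcal N(2x,2\Delta)$ is independent of
$S\sim\mathcal N(0,2\Delta)$. The variable $|Y|$ is stochastically smallest at $x=0$, so both $U$
and $V$ are largest there. Also $U(0)+V(0)=1$, because $\phi'=1-\phi^2$ and $M(0)=0$. Therefore
$\kappa_l\le U(0)^2\le U(0)$ and $\E V^2/\E V\le1-U(0)$. For $\Lambda_l=k_lR_l$,
Eq.~(\ref{Rrec}) becomes
\begin{equation}
\Lambda_{l+1}=\alpha_lg\kappa_l\Lambda_l+\frac{\E V^2}{\E V}
\le U(0)\Lambda_l+1-U(0)\le\max(\Lambda_l,1).
\end{equation}
As $\Lambda_0=R_0\le5/4$, we have $\Lambda_l\le5/4$ for all $l$. By (a),
\[
(1-\alpha_l^2)R_l<2(1-\alpha_l)R_l\le\tfrac45\,g\Lambda_l\le1\le\Upsilon_l ,
\]
which says that $R_{l+1}>R_l$.

\textit{Part (c).}---We have $0<g\kappa_0=\alpha_0k_1<1$, and Eq.~(\ref{srec}) reads
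$s_1-s_0=(1-g^2\kappa_0^2)(s_*-s_0)$. If $g<1$, then $\nu_l\le k_l\le g^l$ and
$s_{l+1}\le g^2(s_l+g^l)$, so $s_l\to0$.

At fixed $\sigma_b$, the number $\chi=g\,\E\phi'(\sqrt{g+\sigma_b}\,\zeta)^2$ grows like $\sqrt g$.
Suppose that $\chi>1$, and put $\delta=\frac54\ln\chi$. Since $\tau\le g+\sigma_b$, we have
$gJ(0)\ge\chi$, and Eq.~(\ref{45}) gives $gJ(t)\ge1$ for $t\le\min(\Delta_l,\delta)$. By
Eq.~(\ref{J}), $\Delta_{l+1}\ge\min(\Delta_l,\delta)$, so $\inf_lk_l>0$. As $\nu_l\ge k_l^2$, we get
the lower bound $s_{l+1}\ge\alpha_l^2k_{l+1}^2\ge k_{l+1}^2/4$. For the upper bound,
$(\Delta_l,\mu_l)$ stays in a compact subset of $(0,\infty)\times[0,\infty)$, on which $\alpha$ and
$\Upsilon$ are continuous and $\alpha<1$. Hence $\sup_l\alpha_l<1$ and $\sup_l\Upsilon_l<\infty$. By
Eq.~(\ref{Rrec}), $R_l$ is bounded, and so is $s_l\le R_l$.\hfill$\square$

\section{The strong-coupling limit}\label{strong}

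To prove part (d), set $\sigma_b=\eta g$ with $\eta>0$, and let $g\to\infty$ at fixed $l$.
Integration by parts gives $\sqrt\Delta\,U(x)=\E[\zeta\phi(x+\sqrt\Delta\,\zeta)]$. By dominated
convergence and induction on $l$, the numbers $q_l,k_l,\alpha_l,\Upsilon_l,R_l$ tend to their values
for the sign function. It suffices to find a strict decrease of $R_l$ in this limit.

In the limit, $q_l+k_l=1$. Put $c_l=(q_l+\eta)/(1+\eta)$. The arcsine formula for Gaussian signs
gives $q_{l+1}=\frac2\pi\arcsin c_l$, so
\begin{equation}
c_0=\psi(0),\qquad c_{l+1}=\psi(c_l),\qquad \psi(c)=\frac{\eta+\frac2\pi\arcsin c}{1+\eta}.
\end{equation}
With $x=\sqrt\mu\,\zeta$ and $c=c_l$, we have $\Delta U^2=\frac2\pi e^{-\zeta^2c/(1-c)}$ and
$\E V=\frac2\pi\arccos c$. Thus
\begin{equation}
\alpha(c)=\frac1{\arccos c}\sqrt{\frac{1-c}{1+c}},\qquad
V=1-\operatorname{erf}^2\Bigl(\zeta\sqrt{\frac{c}{2-2c}}\Bigr).
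\end{equation}
In particular, $\alpha(0)^2=4/\pi^2<1/2$ and $\alpha'(0)=\frac2\pi(\frac2\pi-1)<0$. The function
$y\mapsto\operatorname{erf}^2\sqrt y$ has a bounded continuous derivative on $[0,\infty)$. Hence
$\Upsilon(c)=1+\operatorname{Var}V/(\E V)^2$ is continuously differentiable on $[0,1)$ and equals
$1+O(c^2)$, so $\Upsilon'(0)=0$.

Let $H(c,R)=\alpha(c)^2R+\Upsilon(c)$, which does not depend on $\eta$. By the above, there are
$c_*\in(0,1)$ and $\beta>0$ such that $\alpha(c)^2\le1/2$ and $\partial_cH\le-\beta$ whenever
$0\le c\le c_*$ and $R\ge1$. Choose $\eta$ so small that $\psi$ maps $[0,c_*]$ into itself with slope
at least $1/2$. Then $c_{l+1}-c_l\ge2^{-l-1}c_0>0$.

Suppose that all increments $e_l=R_{l+1}-R_l$ were nonnegative. Then
\[
e_{l+1}=\alpha(c_{l+1})^2e_l+H(c_{l+1},R_l)-H(c_l,R_l)\le\tfrac12e_l-2^{-l-1}\beta c_0 .
\]
The nonnegative sequence $2^le_l$ would fall by at least $\beta c_0$ at every step, which is
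impossible. So $R_{l+1}<R_l$ for some $l$, and this strict inequality persists for all sufficiently
large finite $g$.\hfill$\square$

\end{document}
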